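\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Least Squares Sparse Discriminant Analysis for Heavy-Tailed Normal Scale Mixtures: Consistency at a Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial signs are used in sparse linear discriminant analysis because sample moments are unreliable under heavy tails. We ask what happens when the signs are left out. Consider two balanced classes from a fixed normal scale mixture, with a well-conditioned scatter matrix and a Mahalanobis distance that has a finite positive limit. Suppose that $p/n\to\infty$ and that the discriminant direction has $s=o(n/\log^3(p/n))$ nonzero entries. With a penalty of order $\sqrt{\log(p/n)/n}$, the ordinary lasso least squares rule is Bayes consistent for every mixing law with infinite fourth moment, including laws with no mean. Its excess error has exact order $1/\log(p/n)$. We also find the leading constant for a range of larger penalties, when the scatter has unit diagonal and the tail is a power of index $1\le\alpha<2$. In contrast, if $s\to\infty$ and $\alpha<2$, Fisher's rule fitted to the $s$ relevant features alone is inconsistent. It retains a fraction $\alpha/2$ of the squared Mahalanobis distance when $1<\alpha<2$, and tends to random guessing when $\alpha<1$.
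\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) needs structural assumptions when the dimension $p$ exceeds the sample size $n$ \cite{BL}. A successful assumption is sparsity of the discriminant direction. Cai and Liu \cite{CL} estimate that direction by linear programming. Mai, Zou and Yuan \cite{MZY} estimate it by a lasso regression of the labels on the features, a method we call LS-LDA. For Gaussian data with bounded separation, the optimal excess error is of order $s\log p/n$ \cite{CZ}. These theories need light tails, or at least more than four moments.

For heavy-tailed elliptical data, Zhuang and Feng \cite{ZF} replace the sample moments by spatial medians and the spatial-sign covariance matrix. Their method is called SSLDA; see also \cite[Section 5.6]{Feng}. Their Table 1 has a puzzling feature. For Cauchy data, where sample means do not converge, LS-LDA has errors $20.60\%$, $18.19\%$ and $17.53\%$ at $p=100,200,300$. The errors of SSLDA are $15.64\%$, $16.33\%$ and $16.90\%$. In this model the non-robust rule improves with the dimension and almost catches up. Can it be consistent without any moments, and at what rate?

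The closest work on classification is by Adomaityte, Sicuro and Vivo \cite{ASV}. They use the replica method to derive the limiting error of convex classifiers for normal scale mixtures, allowing infinite variance, when $n/p$ is fixed. El Karoui and K\"osters \cite{EK} study the sensitivity of high-dimensional discriminant analysis to ellipticity. These works do not give consistency or rates for sparse rules. In regression with isotropic Gaussian features, Wang, Donhauser and Yang \cite{WDY} prove that minimum $\ell_1$-norm interpolation has error of order $1/\log(p/n)$. Our logarithm has the same origin as theirs, although here it appears at the usual statistical penalty level. That many weak features can act as a ridge penalty is known from \cite{BLLT,KLS}. Our proofs use the convex Gaussian min-max theorem \cite{TOH} and, as in \cite{CMW}, a comparison with a fixed-design lasso.

Our results concern balanced samples from normal scale mixtures, under the conditions of Section 3.
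\begin{itemize}
\item When $p/n\to\infty$, suitably penalized LS-LDA is Bayes consistent however heavy the tails are. If the fourth moment is infinite, its excess error has exact order $1/\log(p/n)$, and it selects at least a constant multiple of $n$ features.
\item For power tails of index $1\le\alpha<2$ and unit-diagonal scatter, we find the leading constant over a range of penalties $\lambda$. The rate is $1/\log(p\lambda^2)$, and the leading term does not involve $n$.
\item For power tails of index $\alpha<2$, we find the limiting error of Fisher's rule when $1\ll p\ll n$. It exceeds the Bayes error. Consequently LS-LDA can be consistent while the oracle Fisher rule, which knows the relevant features, is not.
\end{itemize}

Section 2 describes the model and the rule, and Section 3 states the theorems. Section 4 compares a limit formula with the tables of \cite{ZF}, and Section 5 discusses limitations. Proofs are in the supplementary material.

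\emph{Notation:} $\|v\|$ is the Euclidean norm, $\|v\|_\Lambda^2=v'\Lambda v$, and $\|v\|_0$ counts nonzero entries. We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity, and $a_n\sim b_n$ if it tends to one. Positive constants $c,C$ do not depend on $n$ or $p$ and may change between occurrences. The abbreviation w.h.p.\ means with probability tending to one.

\section{Classification Method}

Let $n$ be even. Half of the labels $y_1,\dots,y_n$ equal $1$ (class 1) and half equal $-1$ (class 2). We observe
\begin{equation}\label{model}
X_i=\mu+\tfrac12y_i\delta+r_i\Lambda^{1/2}g_i,\qquad g_i\sim N(0,I_p).
\end{equation}
All $r_i$ and $g_i$ are independent. The $r_i$ are copies of a variable $r>0$ whose law does not depend on $n$ or $p$. This elliptical family includes the multivariate $t$ laws. The Cauchy law has $r=1/|Z|$, where $Z$ denotes a standard normal variable.

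The LS-LDA estimate is any solution of
\begin{equation}\label{lasso}
(\hat\beta_0,\hat\beta)\in\arg\min_{\beta_0,\beta}\ \frac1{2n}\sum_{i=1}^n(y_i-\beta_0-X_i'\beta)^2+\lambda\|\beta\|_1 .
\end{equation}
A new point $X$ is assigned to class 1 if $\hat\beta_0+X'\hat\beta\ge0$. The rule depends on the data only through the sample means and the sample covariance matrix. For $\lambda=0$ and $n\ge p+2$ it is Fisher's sample rule. Throughout, $\lambda$ is deterministic.

\section{Theoretical Results}

Put $\gamma^*=\Lambda^{-1}\delta$ and $\Delta_p=\delta'\Lambda^{-1}\delta$. Let $\Psi$ be the distribution function of $r_1g_{11}$. It is continuous and symmetric, and away from zero it is smooth with density $\psi>0$. With equal priors the Bayes error is $R=\Psi(-\sqrt{\Delta_p}/2)$. Let $R_n$ be the error of rule (\ref{lasso}) given the training sample. We let $n,p\to\infty$ and use the following conditions.
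\begin{itemize}
\item[(C1)] The eigenvalues of $\Lambda$ lie in $[c_0^{-1},c_0]$ for a constant $c_0>1$, and $\Delta_p\to\Delta\in(0,\infty)$.
\item[(C2)] $\PP(r>x)\sim\ell x^{-\alpha}$ as $x\to\infty$, for some $\ell>0$ and $0<\alpha<2$.
\end{itemize}
The first theorem does not use (C2).

\begin{theorem}\label{t1}
Suppose (C1) holds and $\E r^4=\infty$. Let $L=\log(p/n)\to\infty$, $\lambda\asymp\sqrt{L/n}$ and $\lambda L\|\gamma^*\|_1\to0$. Then w.h.p.
\[
\frac cL\le R_n-R\le\frac CL,\qquad \|\hat\beta\|_0\ge cn .
\]
\end{theorem}

If $s=\|\gamma^*\|_0$, then $\|\gamma^*\|_1\le C\sqrt s$, so $sL^3=o(n)$ suffices for the last assumption. If $p\ge n^{1+c}$, the penalty has the familiar order $\sqrt{\log p/n}$. Under (C2), define
\[
\chi=0\ \ (1<\alpha<2),\qquad \chi=\pi^2\ell^2/\Delta\ \ (\alpha=1),\qquad \chi=\infty\ \ (0<\alpha<1).
\]

\begin{theorem}\label{t2}
Suppose (C1) and (C2) hold, $1\le\alpha<2$, and $\Lambda_{jj}=1$ for all $j$. Let $L=\log(p\lambda^2)\to\infty$, $n\lambda^2/L\to\infty$ and $\lambda L\|\gamma^*\|_1\to0$. Then, in probability,
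\[
L\,(R_n-R)\to\frac{\sqrt\Delta}{4}\,\psi\Big(\frac{\sqrt\Delta}2\Big)\Big(1-\frac\alpha2+\frac{\alpha\chi}2\Big).
\]
Moreover, $\|\hat\beta\|_0\ge cL/\lambda^2$ w.h.p.
\end{theorem}

For Cauchy data $\chi=2\pi/\Delta$, and the limit is $(\Delta+2\pi)/\{2\pi\sqrt\Delta(\Delta+4)\}$. The sample size may be arbitrarily large relative to $p$. The correlations enter the limit only through $\Delta$.

\begin{theorem}\label{t3}
Suppose (C2) holds, $\Lambda$ is positive definite and $\Delta_p\to\Delta\in(0,\infty)$. Let $\lambda=0$, $p\to\infty$ and $p/n\to0$. Then, in probability,
\[
R_n\to\Psi\Big(-\frac12\sqrt{\frac{\Delta}{2/\alpha+\chi}}\Big).
\]
For $\alpha<1$ the limit is $1/2$.
\end{theorem}

Let $S$ be the support of $\gamma^*$. Since $\Lambda_{SS}\gamma^*_S=\delta_S$, the features in $S$ follow model (\ref{model}) with the same $\Delta_p$. Assume (C2), the conditions of Theorem \ref{t1}, $s\to\infty$ and $s=o(n)$. Then Fisher's rule on $S$ has the inconsistent limit of Theorem \ref{t3}, while LS-LDA on all features attains the Bayes error. Almost all the features that LS-LDA selects lie outside $S$.

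The proofs suggest the following interpretation. An observation with large $r_i$ is large in all coordinates, so small coefficients on irrelevant features can cancel its residual cheaply. In the comparison problem, this gives its squared residual the weight $t/(r_i^2+t)$ for a certain $t>0$. For large $r_i$ the weight is of order $r_i^{-2}$, as in the spatial-sign covariance matrix. The extra coefficients add noise to the score of a new point, which accounts for the excess error $1/L$.

\section{Numerical Comparison}

We ran no new simulations. The table evaluates Theorem \ref{t3} at the parameters of the Cauchy experiments in \cite{ZF} with $p=100$ and $n=400$, reading their Cauchy law as the multivariate one. Errors are in percent, and the last three columns are quoted from that paper.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
&$\Delta_p$&Bayes&Theorem \ref{t3}&LS-LDA&LDA-CLIME&SSLDA\\
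\midrule
Model 1&18.02&14.0&19.9&20.60&20.31&15.64\\
Model 2&3.78&25.5&35.0&33.93&35.08&27.40\\
\bottomrule
\end{tabular}
\end{center}

Both moment-based rules are close to the limit for Fisher's rule. This agreement is only suggestive, because those rules are penalized and $p/n=1/4$. The experiments have $p<n$, so they do not test Theorem \ref{t1}. Indeed, the improvement with $p$ seen in Model 1 is absent in Model 2.

\section{Discussion and Limitation}

Under the conditions of Theorems \ref{t1} and \ref{t2}, heavy tails leave LS-LDA consistent but make it logarithmically slow. By comparison, \cite{ZF} state the rate $s\sqrt{\log p/n}$ for SSLDA under their conditions.

We assume equal class sizes, normal scale mixtures and a deterministic penalty. The features are not rescaled by their sample standard deviations. The lower bounds apply only to the stated ranges of $\lambda$. We do not treat cross-validation or the linear programming rule of \cite{CL}.

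\newpage
\noindent{\Large Supplementary Material}
\appendix

\section{Lemmas}

Put $d=\sqrt{\Delta_p}/2$ and $b=\gamma^*/\sqrt{\Delta_p}$, so that $\|b\|_\Lambda=1$. Condition (C1) holds throughout this section. We use the Gaussian Poincar\'e inequality $\E|f-\E f|^q\le C_q\E\|\nabla f\|^q$ for functions of a standard normal vector, with $q=2$ and $q=6$ \cite{Pis}.

\subsection{The lasso applied to pure noise}

For $\zeta\sim N(0,\Lambda)$ and $\theta\ge0$, define
\[
\eta=\arg\min_v\big\{\tfrac12\|v\|_\Lambda^2-\zeta'v+\theta\|v\|_1\big\},\qquad
M(\theta)=\E\|\eta\|_\Lambda^2,\quad k(\theta)=\E\zeta'\eta,\quad \eps=M/k .
\]
The optimality conditions give
\begin{equation}\label{kkt}
\|\zeta-\Lambda\eta\|_\infty\le\theta,\qquad \zeta'\eta=\|\eta\|_\Lambda^2+\theta\|\eta\|_1 .
\end{equation}
Hence $0<\eps\le1$. By dominated convergence $k$ is continuous, with $k(0)=M(0)=p$ and $k(\infty)=0$.

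\begin{lemma}\label{noise}
(a) $b'\Lambda\eta=O_P(1)$, $\|\eta\|_\Lambda=\sqrt M+O_P(1)$ and $\zeta'\eta=k+O_P((1+\theta)\sqrt k)$.

(b) If $k/p\to0$, then eventually $\theta^2\asymp1/\eps\asymp\log(p/k)$, with constants depending only on $c_0$.

(c) If in addition all $\Lambda_{jj}=1$, then $\theta^2/2\sim1/\eps\sim\log(p/k)$.
\end{lemma}

\begin{proof}
By duality, $\Lambda^{1/2}\eta$ is the residual after projecting $\Lambda^{-1/2}\zeta$ onto $\Lambda^{-1/2}[-\theta,\theta]^p$, and
\begin{equation}\label{dual}
\|\eta\|_\Lambda^2=\max_v\{2\zeta'v-2\theta\|v\|_1-\|v\|_\Lambda^2\}
=\min_{\|v\|_\infty\le\theta}\|\Lambda^{-1/2}(\zeta-v)\|^2 .
\end{equation}

(a) The residual is an odd 1-Lipschitz function of a standard normal vector, which gives the first two claims. Let $I$ be the support of $\eta$. For almost every $\zeta$, the set $I$ and the signs are locally constant, and $\eta_I=\Lambda_{II}^{-1}(\zeta_I-\theta\,\mathrm{sgn}\,\eta_I)$. Stein's identity gives $k=\E|I|$, as in \cite{ZHT}. The gradient of $\zeta'\eta$ is supported on $I$, where it equals $2\eta_I+\theta\Lambda_{II}^{-1}\mathrm{sgn}\,\eta_I$. Thus $\mathrm{Var}(\zeta'\eta)\le C(1+\theta^2)k$.

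(b) Let $f_j=\mathrm{sgn}(\zeta_j)(|\zeta_j|-\theta)_+$ and $m(\theta)=\E(|Z|-\theta)_+^2$. As $\theta\to\infty$, we have $m(\theta)\sim\sqrt{8/\pi}\,\theta^{-3}e^{-\theta^2/2}$. By (\ref{dual}),
\begin{equation}\label{Morder}
M(\theta)\asymp\E\|f\|^2=\sum_j\Lambda_{jj}\,m\big(\theta/\sqrt{\Lambda_{jj}}\big).
\end{equation}
So $M\le k=o(p)$ forces $\theta\to\infty$. Also by (\ref{dual}), $M$ is convex and $M'=-2\E\|\eta\|_1$. Therefore $k=M-\theta M'/2$, and for fixed $h>0$,
\begin{equation}\label{convex}
M(\theta)-M(\theta+h/\theta)\le-\frac h\theta M'(\theta)\le M(\theta-h/\theta)-M(\theta).
\end{equation}
Replacing $\theta$ by $\theta\pm h/\theta$ multiplies the $j$th term of (\ref{Morder}) by $e^{\mp h/\Lambda_{jj}}+o(1)$, uniformly in $j$. A large fixed $h$ thus gives $-M'\asymp\theta M$. Hence $k\asymp\theta^2M$, and (\ref{Morder}) gives $\log(p/k)\asymp\theta^2$.

(c) We show that $M\sim pm$ as $\theta\to\infty$, uniformly in $p$ and $\Lambda$. Then (\ref{convex}), with $h$ arbitrarily small, gives $-M'\sim\theta M$ and proves the claim.

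Put $\nu=(\Lambda-I_p)f$ and $\rho_0=1-1/c_0$. We have $|\Lambda_{jl}|\le\rho_0$ for $l\ne j$, and $\sum_l\Lambda_{jl}^2\le c_0^2$. Expand $f_l=\sum_{i\ge1}a_i\mathsf H_i(\zeta_l)$ in orthonormal Hermite polynomials. Then $\sum_i a_i^2=m$, and $a_i^2\le m\,\E[\mathsf H_i(Z)^2;|Z|>\theta]=o(m)$ for each fixed $i$. Consequently, for $l\ne j$,
\[
\E\{\E(f_l\mid\zeta_j)^2\}=\sum_ia_i^2\Lambda_{jl}^{2i}\le\Lambda_{jl}^2\sum_ia_i^2\rho_0^{2i-2}=\Lambda_{jl}^2\,o(m).
\]
Minkowski's inequality yields $\E\{\E(\nu_j\mid\zeta_j)^2\}=o(m)$. It follows that $\E f_j\nu_j=o(m)$ and $\E\|f\|_\Lambda^2\sim pm$. Taking $v=f$ in the maximum in (\ref{dual}) gives $M\ge(1-o(1))pm$.

The minimum in (\ref{dual}) gives
\[
\|\eta\|_\Lambda\le\|f\|_\Lambda+\Big\{c_0\sum_j(|\zeta_j-f_j-\nu_j|-\theta)_+^2\Big\}^{1/2}.
\]
Fix $q\in(0,1)$ with $2q^2>1+\rho_0$. The $j$th summand is at most
\[
\nu_j^2\,1\{|\zeta_j|>q\theta\}+\nu_j^6/\{(1-q)\theta\}^4 .
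\]
We bound both expectations using $\|\nabla\nu_j\|^2=\sum_{l\ne j}\Lambda_{jl}^21\{|\zeta_l|>\theta\}\le c_0^2$. Gaussian tail bounds for $\zeta_j\pm\zeta_l$ give
\[
\PP(|\zeta_j|>q\theta,\ |\zeta_l|>\theta)\le4e^{-q^2\theta^2/(1+\rho_0)}=o(m).
\]
The Poincar\'e inequality conditional on $\zeta_j$, together with the bound on $\E(\nu_j\mid\zeta_j)$, shows that the first expectation is $o(m)$. Since $\E\nu_j=0$, we also have $\E\nu_j^6\le C\PP(|Z|>\theta)\le C\theta^2m$. So the second is $o(m)$, and $M\le(1+o(1))pm$.
\end{proof}

\subsection{Gaussian comparison}

For $(\beta_0,\beta)$ write
\[
a=\beta_0+\mu'\beta,\quad x=b'\Lambda\beta,\quad\omega=\|\beta-xb\|_\Lambda,\quad\sigma=\sqrt{x^2+\omega^2},\quad u=1-dx .
\]
Hats denote values at a solution of (\ref{lasso}). When $\hat\sigma>0$,
\begin{equation}\label{risk}
R_n=\tfrac12\Psi\Big(-\frac{d\hat x+\hat a}{\hat\sigma}\Big)+\tfrac12\Psi\Big(-\frac{d\hat x-\hat a}{\hat\sigma}\Big).
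\end{equation}
Let $D=\mathrm{diag}(r_i)$, and let $G$ have rows $g_i'$. The objective in (\ref{lasso}) is
\[
F(a,\beta)=\max_{v\in\mathbb R^n}\frac1n\Big\{v'(uy-a\mathbf1-DG\Lambda^{1/2}\beta)-\tfrac12\|v\|^2\Big\}+\lambda\|\beta\|_1 .
\]
Take $h\sim N(0,I_n)$, with $h,\zeta,D$ independent. Put $z=uy-a\mathbf1+\sigma Dh$ and
\[
\A(a,\beta)=\max_{v\in\mathbb R^n}\frac1n\Big\{v'z-\|Dv\|\,\zeta'\beta-\tfrac12\|v\|^2\Big\}+\lambda\|\beta\|_1 .
\]

\begin{lemma}[{\cite[Theorem 3]{TOH}}]\label{cgmt}
For a deterministic compact set $K$, a deterministic continuous function $V$ and a real number $q$,
\[
\PP\{\min_K(F-V)<q\}\le2\PP\{\min_K(\A-V)\le q\}.
\]
If $K$ is convex, then also $\PP\{\min_KF>q\}\le2\PP\{\min_K\A\ge q\}$.
\end{lemma}

The cited theorem is applied conditionally on $D$, in the variables $\Lambda^{1/2}\beta$ and $Dv$. To include $a$, append a small multiple of it to $\Lambda^{1/2}\beta$ and let the multiple tend to zero. To allow unbounded $v$, restrict it to a ball and let the radius tend to infinity. Both limits are taken at fixed $n$ and $p$.

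\subsection{Localization of the estimate}

For $t>0$ put $w=r^2/(r^2+t)$ and $W_j=\E w^j$, and abbreviate $W=W_1$, $\kappa=tW$, $\rho=W_2/W$. The function $W(t)$ is continuous and decreases strictly from 1 to 0. We often use $(1-w)r^2=tw$. For a pair $(t,\theta)$ with $k(\theta)=nW(t)$, define
\begin{gather*}
u_*=\frac{\kappa}{\kappa+d^2(1-W)},\quad x_*=\frac{1-u_*}d,\quad
B=\rho+\frac{(1-\rho)tW^2}{d^2(1-W)^2},\quad T=\frac{\eps B}{1-\eps\rho},\\
\omega_*=x_*\sqrt T,\quad\sigma_*^2=x_*^2+\omega_*^2,\quad
N=(W-W_2)u_*^2+tW_2\sigma_*^2,\quad\tau=\sqrt{tN/n}.
\end{gather*}
Since $\kappa x_*=d(1-W)u_*$, we have $N=\kappa x_*^2(B+\rho T)$. Therefore
\begin{equation}\label{ids}
\kappa\omega_*^2=\eps N,\qquad k\tau^2=\kappa N=\frac{(\kappa x_*)^2B}{1-\eps\rho},\qquad\tau\sqrt M=\kappa\omega_* .
\end{equation}

\begin{lemma}\label{main}
Suppose that $k(\theta)=nW(t)$ and $\lambda=\theta\tau$, and that
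\begin{gather}
t\ge c,\qquad W_3-W_2^2/W\ge cW,\qquad tW^2\le C(1+T),\label{h1}\\
(1+\theta)k^{-1/2}+\lambda\|\gamma^*\|_1=o(\eps).\label{h2}
\end{gather}
Then
\begin{equation}\label{loc}
(\hat x-x_*)^2+(\hat\omega-\omega_*)^2=o_P(\eps\sigma_*^2),\qquad\hat a^2=o_P(\eps\,tW^2\sigma_*^2).
\end{equation}
If also $T\to0$, then $R_n-R=\frac12d\psi(d)T\{1+o_P(1)\}$, and w.h.p.\ $\|\hat\beta\|_0\ge ck/(\theta^2\eps)$.
\end{lemma}

\begin{proof}
\emph{Step 1: scales and empirical sums.}
Put $U=\kappa\sigma_*^2$. Condition (\ref{h1}) gives $c\le\rho\le1-c$, $\kappa\ge c$ and $1-W\ge c$. Hence $u_*\asymp\kappa x_*\asymp1$ and $U\asymp(1+T)/\kappa$. It follows that
\begin{equation}\label{scales}
W+x_*+\sigma_*^2\le CU,\qquad N\asymp U,\qquad\tau\asymp\kappa\sigma_*k^{-1/2}.
\end{equation}
Choose a deterministic $\iota=o(\eps)$ such that the left side of (\ref{h2}) is $o(\iota)$. We work on the convex compact set $K=\{(a,\beta):\sigma\le2\sigma_*,\ |a|\le\sqrt t\,\sigma_*\}$, on which $W(u^2+a^2)+\kappa\sigma^2\le CU$. All remainders below are uniform on $K$.

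For $0\le j\le3$ define
\[
H_j=\frac1n\sum_iw_i^j(1-w_i)z_i^2,\qquad
\bar H_j=(W_j-W_{j+1})(u^2+a^2)+tW_{j+1}\sigma^2 .
\]
Since $\sum_i y_i=0$, we have $\E H_j=\bar H_j$. Regard $H_j$ as a quadratic form in $(u,a,\sigma)$. The coefficients of $u^2,ua,a^2$ have variance at most $CW/n=CW^2/k$. Those of $u\sigma,a\sigma$ have variance at most $CW\kappa/k$, and that of $\sigma^2$ has variance at most $C\kappa^2/k$. Thus
\begin{equation}\label{conc}
H_j=\bar H_j+O_P(Uk^{-1/2}).
\end{equation}
Introduce the coordinates
\[
\xi=\sigma_*^{-1}\big(x-x_*,\ \omega-\omega_*,\ a/\sqrt t\big),
\]
and let $H_j^*$ be the value of $\bar H_j$ at $\xi=0$. Then $H_1^*=N$, $H_2^*\asymp U$ and $H_3^*\le CU$. Put $F_*=\frac12(H_0^*+N)-\kappa\omega_*^2$. Completing squares gives the identity
\begin{equation}\label{square}
\tfrac12(\bar H_0+N)-\kappa\omega_*\omega
=F_*+\tfrac12(1-W)\{(u-u_*)^2+a^2\}+\tfrac12U(\xi_1^2+\xi_2^2).
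\end{equation}

\emph{Step 2: an upper bound for $\min_K\A$.}
Take $a=0$ and $\beta=x_*b+(1+\iota)\tau\eta/\kappa$. Lemma \ref{noise}(a) and (\ref{ids}) give
\[
x=x_*+O_P(\sigma_*k^{-1/2}),\qquad\omega=(1+\iota)\omega_*+O_P(\sigma_*k^{-1/2}).
\]
So this point lies in $K$ w.h.p. At this point,
\[
\zeta'\beta=\{1+\iota+o_P(\iota)\}\sqrt{nN/t},\qquad H_1=N\{1+2\rho\eps\iota+o_P(\iota)\}.
\]
Since $\rho\eps\le1-c$, w.h.p.\ $\zeta'\beta\ge\sqrt{nH_1/t}$. The right side is the norm of the vector $(w_iz_i/r_i)_i$. Hence $\|Dv\|\zeta'\beta\ge\sum_iv_iw_iz_i$ for every $v$, and
\[
\A\le\frac1{2n}\sum_i(1-w_i)^2z_i^2+\lambda\|\beta\|_1=\tfrac12(H_0-H_1)+\lambda\|\beta\|_1 .
\]
By (\ref{kkt}), (\ref{ids}) and (\ref{scales}), w.h.p.
\[
\lambda\|\beta\|_1\le\lambda x_*\|b\|_1+(1+\iota)\frac Nk\big(\zeta'\eta-\|\eta\|_\Lambda^2\big)\le(1-\eps)N+C\iota U .
\]
Also $H_0\le H_0^*+C\iota U$ w.h.p., by (\ref{conc}) and (\ref{square}). Therefore w.h.p.
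\begin{equation}\label{upper}
\min_K\A\le F_*+C\iota U .
\end{equation}

\emph{Step 3: a lower bound for $\A$.}
If $\|Dv\|\le n\tau$, then (\ref{kkt}) and Lemma \ref{noise}(a) give
\begin{equation}\label{lin}
\frac{\|Dv\|}n\zeta'\beta-\lambda\|\beta\|_1\le\tau|\eta'\Lambda\beta|\le\kappa\omega_*\omega+O_P(Uk^{-1/2}).
\end{equation}
Thus $\A\ge\mathcal G(\xi)-O_P(Uk^{-1/2})$, where
\[
\mathcal G(\xi)=\max\Big\{\frac1n\big(v'z-\tfrac12\|v\|^2\big):\ \|Dv\|\le n\tau,\ v'Dh\ge0\Big\}-\kappa\omega_*\omega .
\]
The function $\mathcal G$ is convex, because the coefficient $v'Dh$ of $\sigma=\sqrt{x^2+\omega^2}$ is nonnegative. Add the nonnegative term $N/2-\|Dv\|^2/(2nt)$ inside the maximum and then drop the constraints. The maximum becomes $\frac12(H_0+N)$, so
\begin{equation}\label{centre}
\mathcal G(0)\le F_*+O_P(Uk^{-1/2}).
\end{equation}

For a lower bound use $v_i=(1-w_i)(1-\phi w_i)z_i$ with $\phi\in\mathbb R$. Put $N_\phi=H_1-2\phi H_2+\phi^2H_3$. Direct expansion gives
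\begin{equation}\label{test}
\|Dv\|^2=ntN_\phi,\qquad\frac1n\big(v'z-\tfrac12\|v\|^2\big)=\tfrac12(H_0-\phi^2H_2+N_\phi).
\end{equation}
Let $\|\xi\|\le\epsilon_0$, where $\epsilon_0<1$ is a small constant. Then $|\sigma-\sigma_*|\le\sigma_*(\xi_1^2+\xi_2^2)^{1/2}$. By (\ref{scales}), $\bar H_j=H_j^*+O(U\|\xi\|)$ for $j\ge1$, and $\bar H_1=N+2J+O(U\|\xi\|^2)$, where
\[
J=(W-W_2)u_*(u-u_*)+tW_2\sigma_*(\sigma-\sigma_*)=O(U\|\xi\|).
\]
So w.h.p.\ the quadratic equation $N_\phi=N$ has a root
\[
\phi=J/H_2^*+O(\|\xi\|^2)+O_P(k^{-1/2}).
\]
The corresponding $v$ is admissible w.h.p. Indeed $\|Dv\|=n\tau$, and the variance bounds of Step 1 give $v'Dh/n=\kappa(1-\phi\rho)\sigma+O_P(\kappa\sigma_*k^{-1/2})>0$. Hence
\begin{equation}\label{glow}
\mathcal G(\xi)\ge\tfrac12(\bar H_0+N)-\kappa\omega_*\omega-\frac{J^2}{2H_2^*}-CU\|\xi\|^3-O_P(Uk^{-1/2}).
\end{equation}
The Cauchy--Schwarz inequality gives
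\[
J^2\le\big\{(1-W)(u-u_*)^2+U(\xi_1^2+\xi_2^2)\big\}
\Big\{\frac{(W-W_2)^2}{1-W}u_*^2+\frac{tW_2^2}W\sigma_*^2\Big\}.
\]
It also gives $(W-W_2)^2\le(1-W)(W_2-W_3)$. By (\ref{h1}), the second factor is therefore at most $H_2^*-cU\le(1-c)H_2^*$.

Insert this bound and (\ref{square}) into (\ref{glow}). Since $U\xi_3^2=Wa^2$ and $1-W\ge c$, a small enough $\epsilon_0$ absorbs the cubic term, and
\begin{equation}\label{growth}
\mathcal G(\xi)\ge F_*+V-O_P(Uk^{-1/2}),\qquad V=cU(\xi_1^2+\xi_2^2)+\tfrac12(1-W)^2a^2,
\end{equation}
for $\|\xi\|\le\epsilon_0$. On $\|\xi\|=\epsilon_0$ we have $V\ge cU$. By convexity and (\ref{centre}), w.h.p.\ $\mathcal G\ge F_*+cU$ whenever $\|\xi\|\ge\epsilon_0$.

\emph{Step 4: transfer to the estimate.}
Apply Lemma \ref{cgmt} to Steps 2 and 3. W.h.p.,
\begin{equation}\label{primal}
\begin{gathered}
\min_KF\le F_*+C\iota U,\qquad F\ge F_*+cU\ \text{ on }K\cap\{\|\xi\|\ge\epsilon_0\},\\
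F\ge F_*+V-\iota U\ \text{ on }\{\|\xi\|\le\epsilon_0\}.
\end{gathered}
\end{equation}
All minimizers over $K$ then lie in its interior. By convexity they are exactly the global minimizers. They satisfy $V\le C\iota U$, which proves the first part of (\ref{loc}) and gives $\hat a^2\le C\iota U$.

The intercept needs a sharper bound when $\kappa$ is large. For every $a$,
\[
F(a,\hat\beta)=F(\hat a,\hat\beta)+\tfrac12(a-\hat a)^2 .
\]
Take $a=\pm\sqrt{\iota t}\,\sigma_*$, with the sign of $\hat a$. The point $(a,\hat\beta)$ has $\|\xi\|\le\epsilon_0$, so (\ref{primal}) gives $(a-\hat a)^2\ge(1-W)^2a^2-C\iota U$. Thus
\[
2|a\hat a|\le\hat a^2+2Wa^2+C\iota U\le C\iota U .
\]
This yields $\hat a^2\le C\iota\,tW^2\sigma_*^2$ and completes (\ref{loc}).

\emph{Step 5: the case $T\to0$.}
Here $T\ge c\eps$ and $tW^2\le C$. By (\ref{loc}), $\hat x/\hat\sigma=1-T/2+o_P(T)$ and $\hat a^2/\hat\sigma^2=o_P(T)$. Expand (\ref{risk}) about $-d$. The terms linear in $\hat a$ cancel, giving the formula for $R_n-R$.

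For the support size, consider the compact set $\{\|\xi\|\le\iota^{1/4},\ \lambda\|\beta\|_1\le N/2\}$. Use (\ref{test}) with $\phi=-\phi_0$, where $\phi_0>0$ is a small constant. On this set $N_\phi=N+2\phi_0H_2^*+O(\phi_0^2U)+o_P(U)$. Since $\omega_*=o(\sigma_*)$, (\ref{lin}) gives $\tau\zeta'\beta\le\lambda\|\beta\|_1+o_P(U)$. Using (\ref{square}), we obtain
\begin{align*}
\A&\ge\tfrac12(H_0-\phi_0^2H_2+N_\phi)-\big(\sqrt{N_\phi/N}-1\big)N/2-o_P(U)\\
&\ge F_*+\tfrac12\phi_0H_2^*-C\phi_0^2U-o_P(U).
\end{align*}
This exceeds $F_*+cU$ w.h.p. By Lemma \ref{cgmt} and (\ref{primal}), the estimate lies outside the set. Step 4 shows that it has $\|\xi\|\le C\sqrt\iota$, so $\lambda\|\hat\beta\|_1>N/2$ w.h.p.

On the other hand, $\|\hat\beta\|_1\le|\hat x|\|b\|_1+(c_0\|\hat\beta\|_0)^{1/2}\hat\omega$. Here $\lambda|\hat x|\|b\|_1=o_P(N)$ and $\hat\omega/\omega_*\to1$ in probability. By (\ref{ids}), w.h.p.\ $\|\hat\beta\|_0\ge cN^2/(\lambda\omega_*)^2=ck/(\theta^2\eps)$.
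\end{proof}

\subsection{Power tails}

\begin{lemma}\label{tail}
Under (C2), as $t\to\infty$ and $\Delta_p\to\Delta$,
\[
\kappa\to\infty,\qquad\rho\to1-\frac\alpha2,\qquad\frac{W_3}W-\rho^2\to\frac\alpha4\Big(1-\frac\alpha2\Big),\qquad\frac{tW^2}{d^2}\to\chi .
\]
\end{lemma}

\begin{proof}
We have $\PP(r^2>v)\le Cv^{-\alpha/2}$ for all $v>0$. For $j\ge1$, dominated convergence gives
\[
W_j=\int_0^\infty\PP(r^2>tv)\frac{jv^{j-1}}{(1+v)^{j+1}}\,dv
\sim\ell\,t^{-\alpha/2}\,\frac{\Gamma(j-\alpha/2)\Gamma(1+\alpha/2)}{\Gamma(j)} .
\]
All four limits follow. In particular, $W\sim\pi\ell/(2\sqrt t)$ when $\alpha=1$.
\end{proof}

\section{Proof of Theorems}

To apply Lemma \ref{main} we must solve $\theta\tau=\lambda$. Given $0<k_1<k_2<\min(n,p)$, continuity provides an interval of $\theta$ on which $k(\theta)$ passes from $k_2$ to $k_1$ without leaving $[k_1,k_2]$. On this interval $t=W^{-1}(k(\theta)/n)$ and $\theta\tau$ are continuous in $\theta$. It therefore suffices that the endpoint values of $\theta\tau$ lie on opposite sides of $\lambda$. Note also that $\|\gamma^*\|_1\ge c$ under (C1).

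\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
By (\ref{ids}) and the definition of $N$,
\[
n\tau^2(1-\eps\rho)=Q(t):=u_*^2\,\E\{r^2(1-w)^2\}+x_*^2\,\E\{r^4(1-w)^2\}.
\]
We have $Q(t)\le t+t^2/d^2$, so $Q(t)\to0$ as $t\to0$. We claim that $Q(t)\to\infty$ as $t\to\infty$. For $t\ge1$ we have $u_*\asymp\kappa x_*\asymp1$. If $\E r^2=\infty$, the first term diverges by monotone convergence. Otherwise $\kappa\le\E r^2$, so $x_*\ge c$, and the second term diverges because $\E r^4=\infty$. Both limits of $Q$ are uniform for $d$ in compact subsets of $(0,\infty)$.

Fix $0<t_1<t_2$. For $k\in[nW(t_2),nW(t_1)]$ we have $k=o(p)$ and $\log(p/k)\sim L$. By Lemma \ref{noise}(b), eventually $\theta^2\asymp1/\eps\asymp L$, with constants independent of $t_1$ and $t_2$. Hence $(\theta\tau)^2\asymp Q(t)L/n$, with such constants. Taking $t_1$ small and $t_2$ large gives a solution of $\theta\tau=\lambda$ with $t\in[t_1,t_2]$.

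Since $r$ is not constant, $W_2^2<WW_3$ for every $t$. So (\ref{h1}) holds by compactness. Since $(1+\theta)k^{-1/2}\asymp\lambda$, condition (\ref{h2}) follows from $\lambda L\|\gamma^*\|_1\to0$. Finally $B\asymp1$, $T\asymp1/L$ and $k/(\theta^2\eps)\asymp n$. Lemma \ref{main} gives both conclusions.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Let $k$ range between two fixed positive multiples of $L/\lambda^2$. Then $k=o(n)$, so $t\to\infty$. Also $\log(p/k)=L-\log L+O(1)\sim L$. Lemmas \ref{noise}(c) and \ref{tail} give, uniformly on this range,
\[
\theta^2\sim2L,\qquad\eps\sim1/L,\qquad\kappa x_*\sim d,\qquad B\to B_\infty:=1-\frac\alpha2+\frac{\alpha\chi}2\in(0,\infty).
\]
By (\ref{ids}), $(\theta\tau)^2\sim2d^2B_\infty L/k$. So $\theta\tau=\lambda$ has a solution with $k\asymp L/\lambda^2$. Lemma \ref{tail} gives (\ref{h1}), because $\chi<\infty$. Again $(1+\theta)k^{-1/2}\asymp\lambda$, so (\ref{h2}) holds. Lemma \ref{main} now applies with $T\sim B_\infty/L$ and $d\to\sqrt\Delta/2$.
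\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
Fisher's rule is affine equivariant, so we may take $\Lambda=I_p$. Choose $\theta=0$, so that $k=p$ and $\eps=1$. Define $t$ by $W(t)=p/n$. Then $t\to\infty$, and
\[
1+T=\frac1{1-\rho}+\frac{tW^2}{d^2(1-W)^2}\to\frac2\alpha+\chi .
\]
This identity and Lemma \ref{tail} give (\ref{h1}), while (\ref{h2}) reduces to $p\to\infty$. By (\ref{loc}), $\hat x/\hat\sigma=(1+T)^{-1/2}+o_P(1)$.

If $\alpha\ge1$, then $tW^2$ is bounded, so $\hat a/\hat\sigma=o_P(1)$ and (\ref{risk}) gives the limit. If $\alpha<1$, then $\hat x/\hat\sigma=o_P(1)$. The function $\Psi$ is uniformly continuous and satisfies $\Psi(v)+\Psi(-v)=1$. Hence (\ref{risk}) tends to $1/2$ in probability, whatever the value of $\hat a$.
\end{proof}

\end{document}
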